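# How Much Memory Does Token Reordering Save in Deep Selective State Space Models?

Claude

*Autonomous unpublished manuscript*

## Abstract

A selective state space model such as Mamba reads its prompt through a small state, so its power depends on the order of the tokens. Vo et al. (2025) proposed sorting the tokens by a learned linear projection and asked whether this rule is optimal. We determine, up to logarithmic factors, the memory that a recurrent network of any depth needs to approximate a softmax attention head with keys in $[0,R]^d$. Without reordering, the memory is $R^d$. With any fixed number of linear projections, it is $R^{d-1}$. With $K$ arbitrary token scores, it is $R^{\max(d-g(K),0)}$, where $g(K)$ is an integer defined by a rounding problem on the cube. This integer equals $1,2,4$ for $K=1,2,3$ and has order $K^2$. Thus, for $d\ge2$, projection is optimal for one order and for no larger number. Three orders remove four dimensions, and $\Theta(\sqrt d)$ orders are necessary and sufficient for polylogarithmic memory. If the second sort may use hidden features, two orders suffice in every dimension. Our main tool is a discrete waist inequality for several orders of a grid.

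## 1 Introduction

Selective state space models (SSMs) replace the all-pairs interaction of attention by a recurrence (Gu & Dao, 2024; Dao & Gu, 2024). Images, videos and point clouds have no natural order along which to run this recurrence. Practical models therefore choose several orders, such as raster scans or space-filling curves, and combine the results (Liu et al., 2024; Liang et al., 2024).

Vo et al. (2025) were led by their analysis of token dynamics to a learned order. They give each token an importance score, which is a linear function of the token, and sort by it before the recurrence. They close by asking whether projection onto a line is the best rule, and by calling for a systematic study of reordering. We carry out such a study. We measure a reordering rule by the memory that it leaves necessary for computing attention.

### 1.1 Background: Mamba with Token Reordering

On one channel, a selective scan maps inputs $v_1,v_2,\dots$ to outputs $y_1,y_2,\dots$ by

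$$h_l=\overline A_l h_{l-1}+\overline B_l v_l,\qquad y_l=\langle C_l,h_l\rangle,\qquad h_0=0. \tag{1}$$

The gate $\overline A_l\in(0,1]$ and the vectors $\overline B_l,C_l\in\mathbb R^N$ depend on the input. Equivalently, $y_l=\sum_{j\le l}P_{lj}v_j$, with hidden attention scores (Ali et al., 2024)

$$P_{lj}=\overline A_l\cdots\overline A_{j+1}\,\langle C_l,\overline B_j\rangle .$$

A reordering layer sorts the tokens by a score and then applies (1). We study exact sorting, which is the operation that Vo et al. relax for training.

### 1.2 Contribution

1. We prove that sorting by linear projections lowers the memory exponent by exactly one, for any fixed number of projections.

2. For every $d$ and $K$, we identify the optimal exponent over all choices of $K$ token scores. This is our main result. The lower bound holds for any depth, any finite-state recurrence and arbitrary, even discontinuous, scores. One layer of $2K$ scans of the form (1) attains it.

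3. We prove that one additional sort, based on hidden features, reduces the memory to polylogarithmic in every dimension.

**Organization of the paper.** Section 2 discusses earlier work, and Section 3 defines the model. Section 4 states the results, and Section 5 lists their limitations. All proofs are in the appendices.

**Notations.** Bold letters denote prompts, and $\|\cdot\|$ is the maximum norm. Floors of vectors are taken coordinatewise. In memory and counting estimates, the constants in $O(\cdot)$, $\lesssim$ and $\gtrsim$ depend only on $d$ and $K$.

## 2 Related Work

**Mamba and memory.** Nguyen et al. (2026) extend the dynamical analysis of Vo et al. to normalized tokens in higher dimension. Jelassi et al. (2024) bound the memory needed for copying, and Arora et al. (2024) show that the memory needed for recall depends on the order of the data. Our Lemma A.1 is a standard communication argument of the same kind. Finding two sets that interleave rarely in several passes goes back to Alon & Maass (1988). Aggarwal et al. (2004) study streaming with adaptive sorting.

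**Orders and partitions.** Chan et al. (2020) construct locality-preserving orders from shifted grids. Vander Woude et al. (2022) study the geometry of a single rounding map. The work closest to our combinatorics concerns tree covers. Chen et al. (2025) prove a distortion lower bound $\Omega_K(n^{1/2^{K-1}})$ for covers of $n$-point metrics by $K$ trees, which Chen et al. (2026) improve. Petruschka et al. (2026) convert $k$ Ramsey trees into $O(\sqrt k)$ ordinary trees, and obtain the exponent $1/4$ with three trees. Our Proposition 4.3 is a single-scale counterpart of these results, and we claim no priority for the appearance of $K^2$ or of $4$. Our contribution is the theorem that the rounding problem gives the exact memory exponent for every $d$ and $K$.

**Waist inequalities.** Gromov (2003) shows that a continuous map from a sphere to a lower-dimensional Euclidean space has a large fiber. Karasev (2013) and Matdinov (2013) prove analogues for colorings of a cube. Lemma A.4 is a statement of this type for several orders at once.

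## 3 Reordered Scan Networks

### 3.1 Background: The Attention Head

Fix integers $d,R\ge1$. A token is a pair $x=(z,v)$, with key $z\in[0,R]^d$ and value $v\in[0,1]$. A prompt $\mathbf x$ is a sequence of at most $L$ tokens. The target is

$$\operatorname{Att}_l(\mathbf x)=\frac{\sum_j\kappa(z_l,z_j)v_j}{\sum_j\kappa(z_l,z_j)},\qquad \kappa(z,w)=e^{-\|z-w\|_2^2}. \tag{2}$$

This is unmasked softmax attention with logits $2\langle z_l,z_j\rangle-\|z_j\|_2^2$. After rescaling the keys to the unit cube, $R^2$ is the inverse temperature.

### 3.2 Scans, Orders and Memory

Each token carries a feature $\xi_l$, initially equal to $x_l$. A *scan* has a finite state set $H$, an initial state and an arbitrary update map $F$. It visits the tokens one at a time and performs

$$(h,\xi_l)\leftarrow F(h,\xi_l).$$

A *network* is a finite sequence of scans, and the final features are its outputs. Its *memory* is the sum of $\log_2|H|$ over its scans. Features and token-wise computations are unrestricted. The definition therefore includes deep finite-precision Mamba stacks with parallel heads, skip connections, short convolutions and token-wise normalization.

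A *score* is any real function of a token. It defines an order by sorting, with ties broken by position in the prompt. A constant score gives the original order. A network *with $K$ scores* runs each scan, forward or backward, along one of the $K$ resulting orders.

A network is *accurate* if every output is within $\varepsilon$ of (2) on every prompt. Throughout, we assume

$$0<\varepsilon\le\varepsilon_d:=\tfrac18\,6^{-d},\qquad L\ge2(R+1)^d,$$

and we put $\Lambda=\ln^{2d+1}(L/\varepsilon)$.

Let $M_K$ be the least memory of an accurate network with $K$ scores. Let $M_K^{\rm lin}$ be the same minimum over scores that are linear in $(z,v)$. Let $M_0$ be the minimum when only the original order is used. All of these are at least $1$, since (2) is not a token-wise function.

### 3.3 The Gain of $K$ Orders

A *rounding* of $[0,1]^p$ is any map $\rho:[0,1]^p\to\{0,1\}^p$ such that $\rho(\theta)_i=\theta_i$ whenever $\theta_i\in\{0,1\}$. A family $\rho_1,\dots,\rho_K$ is *stable* if there is $\delta>0$ such that

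$$\|\theta-\theta'\|\le\delta\quad\Longrightarrow\quad\rho_k(\theta)=\rho_k(\theta')\ \text{ for some }k.$$

The *gain* $g(K)$ is the least $p$ for which $[0,1]^p$ has no stable family of $K$ roundings. A stable family restricts to every face of the cube, so one exists exactly when $p<g(K)$. The gain is nondecreasing in $K$, and it is finite by Proposition 4.3.

## 4 Memory of Reordered Scan Networks

### 4.1 Three Scenarios of Reordering

We distinguish scores that are linear in the input token, arbitrary scores of the input token, and scores computed from hidden features. Table 1 lists the results.

*Table 1: Optimal memory, up to a factor $O(\Lambda)$.*

| Scenario | Orders | Memory | Reference |
|---|---|---|---|
| No reordering | original order | $R^d$ | Theorem 4.1 |
| Projection | any fixed $K\ge1$ | $R^{d-1}$ | Theorem 4.1 |
| General scores | $K$ | $R^{\max(d-g(K),0)}$ | Theorem 4.2 |
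| Re-scoring | $2$ | $1$ | Theorem 4.5 |

**Remark 1 (Depth).** The lower bounds allow any number of scans. The upper bounds in Theorems 4.1 and 4.2 use one forward and one backward selective scan per order, run in parallel on two channels. Depth therefore leaves the exponent unchanged as long as the scores are computed from the input.

### 4.2 Projection Scenario

**Theorem 4.1 (Projections remove one dimension).** *For all $d,K\ge1$,*

$$R^d\lesssim M_0\lesssim R^d\Lambda,\qquad R^{d-1}\lesssim M_K^{\rm lin}\lesssim R^{d-1}\Lambda .$$

Appendix A.2 contains the proof. A sweep along a line only needs to remember a thin slab, which explains the upper bound. Further projections do not help, because a single displacement of the keys can be transverse to the level sets of all of them.

### 4.3 General-Score Scenario

**Theorem 4.2 (Exact memory exponent).** *For all $d,K\ge1$,*

$$R^{\max(d-g(K),0)}\ \lesssim\ M_K\ \lesssim\ R^{\max(d-g(K),0)}\,\Lambda .$$

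Appendix A.3 contains the proof. For the upper bound, stable roundings divide $g(K)-1$ coordinates into small cells, and the scan sweeps along one more coordinate. Only the remaining coordinates cost memory.

For the lower bound, we cut each order into a bounded number of intervals, so that about $R^{d-g(K)}$ pairs of neighboring keys are separated in all orders at once. If no such cuts existed, a random surface of dimension $g(K)$ could avoid the separated pairs while the cuts move. Reading the orders along that surface would give a stable family in dimension $g(K)$, which is impossible.

**Proposition 4.3 (Size of the gain).** *We have $g(1)=1$, $g(2)=2$ and $g(3)=4$. For every $K$,*

$$K^2/100\le g(K)\le K^2 .$$

Appendix B contains the proof. The three statements above give the following answer to the question of Vo et al.

**Corollary 4.4 (Optimality of projection and number of orders).** *Fix $\varepsilon$, and let $L$ be polynomial in $R$.*

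1. *With one order, a linear projection is optimal among all scores, up to logarithmic factors. If $K\ge2$ and $d\ge2$, then $M_K^{\rm lin}/M_K\gtrsim R/\Lambda$.*
2. *The least $K$ for which $M_K$ is polylogarithmic in $R$ lies between $\sqrt d$ and $\lceil10\sqrt d\,\rceil$. For $d=1,2,3,4$, it equals $1,2,3,3$. With fewer orders, $M_K\gtrsim R$.*

**Remark 2 (Space-filling curves).** The position of a key along a Hilbert curve is a score. One such curve therefore cannot improve on the exponent of one projection. For point clouds in three dimensions, any two curves need memory $\gtrsim R$. Three well-chosen orders need only polylogarithmic memory, even after a time coordinate is added.

### 4.4 Re-scoring Scenario

In a deep model, a later layer can compute its score from features produced by earlier scans.

**Theorem 4.5 (Two sorts suffice).** *For every $d$, there is an accurate network of memory $O(\Lambda)$ that uses two orders. The first is given by a score of the input token. The second is given by a function of each token's feature after scans along the first. The number of scans is an absolute constant.*

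Appendix A.4 contains the proof. Lexicographic order is preserved by translations, so finding neighboring cells amounts to merging $3^d$ shifted copies of one sorted list. The first order lets tokens share their data in blocks, and the second schedules the merge.

**Remark 3 (Value of sorting again).** By Corollary 4.4, scores of the input token need $\Theta(\sqrt d)$ orders to reach this memory. This gives a reason to recompute importance scores inside the network.

## 5 Concluding Remarks

We have determined how much memory token reordering can save when a recurrent network computes the attention head (2). The projection rule of Vo et al. is optimal for a single order. Additional orders lower the exponent only when the scores are nonlinear, and the number of dimensions they remove then grows quadratically.

The results have several limitations. They concern worst-case prompts, and the hard prompts are subsets of a lattice rather than complete images. The constants grow rapidly with $d$, and we do not address training. Our constructions use nonlinear token-wise features. The gate in Theorems 4.1 and 4.2 reads the gap between consecutive scores, and Theorem 4.5 uses general finite-state scans. Soft sorting at positive temperature is itself a dense mixing operation and lies outside our model. Finally, we do not know the exact value of $g(K)$ for $K\ge4$.

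# Supplement

We use three classical theorems.

- **Local lemma** (Erdős & Lovász, 1975). Let $D\ge1$. Suppose each of finitely many events has probability at most $1/(4D)$ and is mutually independent of all but at most $D$ of the others. Then with positive probability none occurs.
- **Lebesgue covering theorem.** If finitely many closed sets cover $[0,1]^p$ and none meets two opposite facets, then some point lies in at least $p+1$ of them.
- **Borsuk–Ulam theorem.** A continuous odd map $S^p\to\mathbb R^m$ with $m\le p$ has a zero.

## A Memory Bounds

### A.1 Auxiliary Lemmas

Both lower bounds use the following lemma.

**Lemma A.1 (Separated partners).** *Let $\mathcal A,\mathcal B$ be disjoint finite sets of tokens, listed together in a fixed sequence. Assume that:*

1. *the keys of $\mathcal B$ are distinct lattice points;*
2. *each $b\in\mathcal B$ has a partner $a(b)\in\mathcal A$ whose key is within distance $1$ of the key of $b$, and whose value differs from that of $b$ by at least $2^{-d}$;*
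3. *for each of the $K$ scores, the sorted list can be cut into at most $J$ intervals, none of which meets both $\mathcal A$ and $\mathcal B$.*

*Then every accurate network with these scores has memory $M\gtrsim|\mathcal B|/J$.*

*Proof.* Choose an integer $m_0=m_0(d)\ge3$ with

$$2\sum_{w\in\mathbb Z^d\setminus\{0\}}e^{-(m_0\|w\|-1)^2}\le\varepsilon_d/2 .$$

Let $\mathcal B'\subseteq\mathcal B$ be a largest subset whose keys are congruent modulo $m_0$. Then $|\mathcal B'|\ge m_0^{-d}|\mathcal B|$, and the members of $\mathcal B'$ have distinct partners. For $S\subseteq\mathcal B'$, let $\mathbf x_S$ be the sublist consisting of $\mathcal B'$ and the partners of $S$. It has at most $L$ tokens. Its sorted orders are restrictions of those of the full list.

Fix $b\in\mathcal B'$. The tokens other than $b$ and $a(b)$ have total kernel weight at most $\varepsilon_d/2$ at $b$. Deleting them changes the attention output at $b$ by at most $\varepsilon_d/2$. Once they are deleted, the presence of $a(b)$ changes that output by at least $\frac12e^{-d}2^{-d}\ge4\varepsilon_d$. Hence, if $S\ne S'$, the attention outputs differ by at least $3\varepsilon_d>2\varepsilon$ at some $b$. The network's outputs on $\mathcal B'$ therefore determine $S$.

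For each scan, record its state on entering each interval that meets $\mathcal B'$. There are at most $2^{JM}$ possible records. These intervals contain no token of $\mathcal A$. By induction over the scans, the record determines all features on $\mathcal B'$. It follows that $JM\ge|\mathcal B'|$. ∎

For the upper bounds, put

$$\eta=\frac{\varepsilon}{20KL},\qquad r=\Big\lceil\sqrt{\ln(1/\eta)}\Big\rceil .$$

Then $\kappa(z,w)\le\eta$ whenever $\|z-w\|>r$. We use local expansions, as in the fast Gauss transform (Greengard & Strain, 1991).

**Lemma A.2 (Local expansion).** *There are $n_0=O(\ln^d(1/\eta))$, a constant $c_0=c_0(d)\ge1$, and vectors $\phi(w)\in[0,1]^{n_0}$ and $\psi(z,\lfloor w\rfloor)\in\mathbb R^{n_0}$ such that $\|\psi\|_1\le c_0$ and*

$$\big|\kappa(z,w)-\langle\psi(z,\lfloor w\rfloor),\phi(w)\rangle\big|\le\eta\qquad\text{for all }z,w\in\mathbb R^d .$$

*Proof.* On a complex polydisc of radius $2$ with a real center, the function $w\mapsto\exp(-\sum_i(z_i-w_i)^2)$ has modulus at most $e^{4d}$. By Cauchy's estimate, its Taylor coefficient of multi-index $\alpha$ has modulus at most $e^{4d}2^{-|\alpha|}$. Expand about $\lfloor w\rfloor$ and keep the terms of degree less than $t$ in each variable. The error is at most $d\,2^de^{4d}2^{-t}$, so some $t=O(\ln(1/\eta))$ suffices. Let $\phi$ list these monomials in $w-\lfloor w\rfloor$, let $\psi$ list their coefficients, and take $c_0=2^de^{4d}$. ∎

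Consider functions $s_1,\dots,s_K:[0,R]^d\to\mathbb Z$, bounded in modulus by a polynomial in $R$. We say that $k$ *links* $z$ and $w$ if $|s_k(z)-s_k(w)|\le1$. The *type* of $w$ is $(\lfloor w\rfloor,s_1(w),\dots,s_K(w))$.

**Lemma A.3 (Construction of the scans).** *Assume that any two keys within distance $r$ are linked by some $k$. Assume also that each level set of each $s_k$ contains at most $W$ types. For each $k$, take any order along which $s_k$ is nondecreasing. Then $2K$ selective scans along these orders, each on two channels, give an accurate network of memory $O(W\ln^{d+1}(L/\varepsilon))$.*

*Proof.* Let $\chi_k(z,w)=1$ if $k$ is the least index linking $z$ and $w$, and let it be $0$ otherwise. This quantity depends on $w$ only through its type.

Within each level set of $s_k$, number the types by distinct elements of $\{1,\dots,W\}$. Divide $\mathbb R^{Wn_0}$ into $W$ blocks. Let $\Phi_k(w)$ contain $\phi(w)$ in the block of its type and zero elsewhere.

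For $i\in\{-1,0,1\}$, define $\Psi_{k,i}(z)$ as follows. For each type in level $s_k(z)-i$, with representative $w$, put $\chi_k(z,w)\psi(z,\lfloor w\rfloor)$ in its block. Put zero in unused blocks. The number $\langle\Psi_{k,i}(z),\Phi_k(w)\rangle$ always has modulus at most $c_0$. When $s_k(z)-s_k(w)=i$, it is within $\eta$ of $\chi_k(z,w)\kappa(z,w)$.

Index the tokens along order $k$, and write $\sigma_l=s_k(z_l)$. Let $\operatorname{par}(\sigma)\in\mathbb R^2$ be the indicator vector of the parity of $\sigma$, and set $\gamma=(\eta/c_0)^{1/2}$. In (1), take

$$\overline A_l=\gamma^{\sigma_l-\sigma_{l-1}},\qquad \overline B_l=\operatorname{par}(\sigma_l)\otimes\Phi_k(z_l),$$

$$C_l=\operatorname{par}(\sigma_l)\otimes\Psi_{k,0}(z_l)+\gamma^{-1}\operatorname{par}(\sigma_l-1)\otimes\Psi_{k,1}(z_l),$$

with $\sigma_0=\sigma_1$. For $j\le l$, we have $P_{lj}=\gamma^{\sigma_l-\sigma_j}\langle C_l,\overline B_j\rangle$. If $\sigma_l-\sigma_j=i\in\{0,1\}$, this equals $\langle\Psi_{k,i}(z_l),\Phi_k(z_j)\rangle$. Otherwise $\chi_k(z_l,z_j)=0$ and $|P_{lj}|\le c_0\gamma^2=\eta$. In all cases,

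$$|P_{lj}-\chi_k(z_l,z_j)\kappa(z_l,z_j)|\le\eta .$$

The backward scan is symmetric, with $\Psi_{k,-1}$ in place of $\Psi_{k,1}$.

Add the hidden attention matrices of all $2K$ scans. Subtract the identity, since the diagonal has been counted twice. Every entry of the result is within $2K\eta$ of $\kappa(z_l,z_j)$, because unlinked pairs have kernel at most $\eta$. The two channels $v_l$ and $1$ thus give the numerator and denominator of (2), each with error at most $\varepsilon/10$.

It remains to make the states finite. State entries lie in $[0,L]$, and the gates are at most $1$. We may assume that $W$ is at most the total number of types, so $\|C_l\|_1$ is polynomial in $L/\varepsilon$. Rounding each entry down to $O(\ln(L/\varepsilon))$ bits after each step then adds at most $\varepsilon/10$ to both errors. Storing the previous score takes $O(\ln L)$ further bits.

The true denominator is at least $1$, and the true quotient lies in $[0,1]$. The computed quotient therefore has error at most $(2\varepsilon/5)/(1-\varepsilon/5)\le\varepsilon$. ∎

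### A.2 Projection Scenario

*Proof of Theorem 4.1.* For the upper bound on $M_0$, apply Lemma A.3 with the single function $s_1=0$ and $W=(R+1)^d$. For $M_K^{\rm lin}$, sort by the first coordinate of the key. Let $s_1$ be the floor of that coordinate divided by $r$. It is nondecreasing along this order, and Lemma A.3 applies with $W=O(rR^{d-1})$.

For the lower bounds, write the scores as $s_k(z,v)=\langle q_k,z\rangle+q_k'v$. Draw $u$ uniformly from $[0,1]^d$, and put $\gamma_k=\langle q_k,u\rangle+q_k'$. If $q_k\ne0$, then $\gamma_k$ has density at most $1/\|q_k\|$. By a union bound, we can fix $u$ such that

$$|\gamma_k|\ge\frac{\|q_k\|}{4K}\qquad\text{whenever }q_k\neq0 .$$

For $z\in\{0,\dots,R-1\}^d$, consider the token $b_z=(z,0)$ and its partner $a_z=(z+u,1)$. If $q_k\ne0$, the slab index $\lfloor s_k/\gamma_k\rfloor$ takes $O(R)$ values on these tokens. It increases by exactly one from $b_z$ to $a_z$.

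Keep at least $2^{-K}R^d$ points $z$ for which the slab indices of $b_z$ have a common vector of parities. Let $\mathcal A$ and $\mathcal B$ consist of the corresponding $a_z$ and $b_z$, and list $\mathcal A$ first. If $q_k\ne0$, each slab is an interval of order $k$, and by parity it meets at most one of the two sets. If $q_k=0$, two intervals separate the sets.

Lemma A.1 applies with $J=O(R)$ and gives $M_K^{\rm lin}\gtrsim R^{d-1}$. For the original order, it applies with $J=2$ and gives $M_0\gtrsim R^d$. ∎

### A.3 General-Score Scenario

Let $G=\{0,\dots,R\}^d$. Two points of $G$ are *adjacent* if their distance in the maximum norm is $1$.

**Lemma A.4 (Waist inequality for $K$ orders).** *Let $g=g(K)<d$, and let $R$ be sufficiently large in terms of $d$ and $K$. Any $K$ total orders on $G$ can each be cut into $2^g$ possibly empty intervals with the following property. There are $\gtrsim R^{d-g}$ points $z$ with an adjacent point $z'$ such that $z$ and $z'$ lie in different intervals in every order.*

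*Proof.* **Step 1: a family of cuts.** Put $n=|G|$. Let $t_k(z)\in\{0,1/n,\dots,(n-1)/n\}$ be the normalized rank of $z$ in order $k$. For $\theta\in[0,1]^g$, divide $[0,1)$ into consecutive half-open intervals $I_\alpha(\theta)$, indexed lexicographically by $\alpha\in\{0,1\}^g$, of lengths

$$|I_\alpha(\theta)|=\prod_{i:\alpha_i=1}\theta_i\prod_{i:\alpha_i=0}(1-\theta_i).$$

Let $\lambda_k(\theta,z)$ be the index of the interval containing $t_k(z)$. Since this interval is nonempty,

$$\lambda_k(\theta,z)_i=\theta_i\qquad\text{whenever }\theta_i\in\{0,1\}. \tag{3}$$

Let $Z(\theta)$ be the set of points $z$ that have an adjacent $z'$ with $\lambda_k(\theta,z)\ne\lambda_k(\theta,z')$ for all $k$. Put $m=\max_\theta|Z(\theta)|$. We must show that $m\gtrsim R^{d-g}$.

**Step 2: freezing the cuts locally.** Divide $[0,1]^g$ into equal small cubes, and triangulate each into $g!$ simplices in the standard way. Each $g$-simplex $\sigma$ meets at most $D=3^gg!$ of these simplices. Their union $\sigma^+$ is a neighborhood of $\sigma$ in $[0,1]^g$. The bound $D$ does not depend on the mesh.

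Choose the mesh so fine that every endpoint of every $I_\alpha$ has oscillation less than $1/n$ on each $\sigma^+$. As $\theta$ ranges over $\sigma^+$, an endpoint then passes at most one rank. Hence there are at most $K2^g$ points $z$ for which some $\lambda_k(\cdot,z)$ is nonconstant on $\sigma^+$.

Pick $\theta_\sigma\in\sigma$, and let $Z_\sigma$ consist of these points together with $Z(\theta_\sigma)$. Then $|Z_\sigma|\le m+K2^g$.

**Step 3: a random surface.** Send the vertices of the triangulation to independent uniform points of $[0,R]^d$. Extend affinely on each simplex to obtain a continuous map $f:[0,1]^g\to[0,R]^d$. Let $E_\sigma$ be the event that some point of $f(\sigma)$ is at distance at most $1$ from a point of $Z_\sigma$.

The set of barycentric coordinate vectors of $\sigma$ has a $1/R$-net in $\ell_1$ of size $O(R^g)$. If $f(\sigma)$ comes within distance $1$ of a fixed point $z$, then the image of some net point is within distance $2$ of $z$.

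Each net point has a barycentric coordinate of size at least $1/(g+1)$. Condition on the images of the other vertices. The image of the net point is then uniform on a cube of side at least $R/(g+1)$. It is within distance $2$ of $z$ with probability at most $(4(g+1)/R)^d$. Summing over net points and over $z\in Z_\sigma$ gives

$$\Pr(E_\sigma)\le c_1(m+K2^g)R^{g-d}, \tag{4}$$

where $c_1$ depends only on $d$ and $K$.

Suppose that the right side of (4) is at most $1/(4D)$. The event $E_\sigma$ is mutually independent of the events of all simplices sharing no vertex with $\sigma$. By the local lemma, we can fix $f$ such that no $E_\sigma$ occurs.

**Step 4: a stable family.** Let $z(\theta)\in G$ be a nearest lattice point to $f(\theta)$, and define

$$\rho_k(\theta)=\lambda_k(\theta,z(\theta)).$$

By (3), each $\rho_k$ is a rounding. Choose $\delta>0$ such that, for every $\sigma$, the conditions $\theta\in\sigma$ and $\|\theta-\theta'\|\le\delta$ imply $\theta'\in\sigma^+$ and $\|f(\theta)-f(\theta')\|\le1/2$.

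For such a pair, put $z=z(\theta)$ and $z'=z(\theta')$. Both are within distance $1$ of $f(\theta)$, so neither belongs to $Z_\sigma$. Consequently,

$$\rho_k(\theta)=\lambda_k(\theta_\sigma,z),\qquad\rho_k(\theta')=\lambda_k(\theta_\sigma,z')\qquad\text{for all }k.$$

Also $\|z-z'\|\le3/2$, so $z$ and $z'$ are equal or adjacent. Since $z\notin Z(\theta_\sigma)$, the two labels agree for some $k$.

We have built a stable family in dimension $g(K)$, contrary to the definition of the gain. The right side of (4) therefore exceeds $1/(4D)$, which gives

$$m>\frac{R^{d-g}}{4c_1D}-K2^g .$$

This proves the lemma. ∎

For the upper bound, we extend roundings from the cube to the whole space.

**Lemma A.5 (Periodic extension).** *If $p<g(K)$, there are $\delta_0>0$ and maps $Q_1,\dots,Q_K:\mathbb R^p\to\mathbb Z^p$ such that $\|Q_k(y)-y\|<2/3$ for all $k,y$, and*

$$\|y-y'\|\le\delta_0\quad\Longrightarrow\quad Q_k(y)=Q_k(y')\ \text{ for some }k.$$

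*Proof.* Take a stable family with parameter $\delta\le1$. Let $\omega:\mathbb R\to[0,1]$ equal $0$ within distance $1/3$ of the even integers, equal $1$ within distance $1/3$ of the odd integers, and be linear in between. It is $3$-Lipschitz, and we apply it coordinatewise.

Let $Q_k(y)_i$ be the integer nearest to $y_i$ among those of parity $\rho_k(\omega(y))_i$. By the rounding property, $y_i$ is more than $1/3$ away from every integer of the other parity. Thus $|Q_k(y)_i-y_i|<2/3$.

If $\|y-y'\|\le\delta_0:=\delta/3$, then for some $k$ the vectors $Q_k(y)$ and $Q_k(y')$ have the same parities. Their distance is less than $2$, so they are equal. ∎

*Proof of Theorem 4.2.* **Upper bound.** Put $p=\min(d,g(K))-1$. For a key $z$, let $\bar z$ be its first $p$ coordinates, and let $z^*$ be the next one. Define

$$c_k(z)=Q_k(\delta_0\bar z/r),\qquad s_k(z)=(R+2)\,\iota(c_k(z))+\lfloor z^*/r\rfloor ,$$

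where $\iota$ numbers the $O(R^p)$ possible values of the $c_k$ consecutively.

If $\|z-w\|\le r$, then $c_k(z)=c_k(w)$ for some $k$, and this $k$ links $z$ and $w$.

On a level set of $s_k$, both $c_k$ and $\lfloor z^*/r\rfloor$ are constant. The first $p+1$ coordinates are therefore confined to intervals of length $O(r)$. Every other score takes $O(1)$ values there, because $\|c_{k'}(z)-c_k(z)\|\le1$. Hence $W=O(r^{p+1}R^{d-p-1})$, and Lemma A.3 gives memory $O(R^{d-p-1}\Lambda)$.

**Lower bound.** Since $M_K\ge1$, we may assume that $g=g(K)<d$ and that $R$ is large. Give each $z\in G$ the value

$$v(z)=\sum_{i=1}^d2^{-i}\,(z_i\bmod2),$$

where $z_i$ here denotes the $i$-th coordinate. Adjacent points have values differing by at least $2^{-d}$. List the tokens $(z,v(z))$ in any fixed sequence. The scores of a given accurate network then induce $K$ total orders on $G$.

Apply Lemma A.4, and choose one partner $z'$ for each of the resulting points $z$. There are at most $4^{gK}$ possibilities for the intervals containing $z$ and $z'$ in the $K$ orders. Keep the pairs with the most frequent possibility. Let $\mathcal B$ consist of their points $z$, and let $\mathcal A$ consist of their partners.

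In each order, $\mathcal A$ lies in one interval and $\mathcal B$ lies in a different one. In particular, the two sets are disjoint. Lemma A.1 applies with $J=2$ and $|\mathcal B|\gtrsim R^{d-g}$. ∎

### A.4 Re-scoring Scenario

The construction combines two known devices: merging shifted coordinate lists to find neighbors (Lin et al., 2021), and scheduling blocks by their keys in an external merge (Knuth, 1998).

*Proof of Theorem 4.5.* Take $\eta$ and $r$ as above, with $K=2$. The *cell* of a key $z$ is $c=\lfloor z/r\rfloor$, and the *code* of this cell is $\sum_i(R+3)^{i-1}c_i$. This linear formula is injective on $\{-1,\dots,R+1\}^d$. So there is a set $U\ni0$ of $m=3^d$ integers such that the cells within distance $1$ of the cell with code $s$ are exactly those with codes in $s+U$.

The *record* of an occupied cell contains its code. For each of its $r^d$ unit cubes, it also contains the sums of $\phi(z_j)v_j$ and $\phi(z_j)$ over the tokens in that cube. With $O(\ln(L/\varepsilon))$ bits per entry, a record takes $O(\Lambda)$ bits. By Lemma A.2, a token that knows the records of the occupied cells in $s+U$ can compute the numerator and denominator of (2) to within $\varepsilon/5$. As in Lemma A.3, this is sufficient. It remains to deliver these records.

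**First order.** Sort by code. Count and number the occupied cells with a constant number of scans. If there are fewer than $m$, collect all records and broadcast them.

Otherwise, divide the occupied cells into consecutive blocks of between $m$ and $2m-1$ cells. A forward scan accumulates the records of each block, and a backward scan gives them to every token in that block. Each block has at least $m$ tokens. Label its first $m$ tokens by the elements of $U$, and call the token with label $u$ in block $b$ the *messenger* $(b,u)$.

**Second order.** Let $\alpha_b$ be the least code in block $b$, with $\alpha_{b+1}=\infty$ for the last block. Give messenger $(b,u)$ the score $\alpha_b-u$. All other tokens receive score $0$ and are ignored by the scans in this order.

A forward scan stores, for each label, the block carried by the most recent messenger with that label. Suppose that code $s$ occurs in block $b$ and code $s+u$ occurs in block $b'$. Then

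$$\max(\alpha_b,\alpha_{b'}-u)\le s<\min(\alpha_{b+1},\alpha_{b'+1}-u).$$

After the last messenger of score at most $s$, the scan therefore holds block $b$ under label $0$ and block $b'$ under label $u$.

The scan also keeps a table of the neighboring records found so far for its current label-$0$ block. It resets the table when that block changes. At every messenger, it updates the table from the stored blocks and writes it into the messenger's feature. The table has at most $2m^2$ records. By the preceding paragraph, its last version for block $b$ is complete.

A backward scan carries this version to messenger $(b,0)$. Two scans in the first order then distribute it throughout block $b$. Every scan stores $O(1)$ records and counters, so the total memory is $O(\Lambda)$. ∎

## B Size of the Gain

We prove Proposition 4.3 in four parts. Note that $g(K)\ge1$, since the cube of dimension zero is a point.

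### B.1 The Bound $g(K)\le K^2$

Suppose $[0,1]^p$ has a stable family with parameter $\delta$. Take a regular grid of mesh at most $\delta$. Let $\mu_\theta$ be the probability measure on grid points given by the multilinear interpolation weights at $\theta$. It depends continuously on $\theta$. Its support has diameter at most $\delta$ and lies in every facet that contains $\theta$.

Consider the closed sets

$$F_{k,\alpha}=\{\theta:\ \mu_\theta(\rho_k^{-1}(\alpha))\ge1/K\}.$$

Fix a point in the support of $\mu_\theta$. Every point of the support agrees with it under some $\rho_k$, so $\theta$ belongs to some $F_{k,\alpha}$. Thus these sets cover the cube.

The set $F_{k,\alpha}$ misses the facet $\theta_i=1-\alpha_i$ for every $i$. For each $k$, a point belongs to at most $K$ of the sets. Lebesgue's theorem gives $p+1\le K^2$, and hence $g(K)\le K^2$.

### B.2 The Bound $g(K)\le2^{K-1}$

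This part adapts the antipodal labeling argument of Chen et al. (2025). Let $1\le p<g(K)$, and take $Q_k$ from Lemma A.5. On the Euclidean unit sphere $S^p\subset\mathbb R^{p+1}$, define

$$c_k(y)=Q_k\big(n|y_1|,\dots,n|y_p|\big).$$

Put $\beta=1/(2\sqrt{p+1})$. For large $n$, each of $|y_1|,\dots,|y_{p+1}|$ varies by less than $\beta$ on every level set of $c_k$. For each nonempty level set, we can therefore fix an index $i$ such that $|y_i|\ge\beta$ throughout. Define $\sigma_k(y)=\operatorname{sign}y_i$ on that level set.

The map $\sigma=(\sigma_1,\dots,\sigma_K)$ is odd. Any two sufficiently close points share a level set of some $c_k$, and then they share the sign $\sigma_k$. Hence the closures $F_\tau$ of the sets $\sigma^{-1}(\tau)$ satisfy $F_{-\tau}=-F_\tau$ and $F_\tau\cap F_{-\tau}=\emptyset$.

Form a map with one coordinate $\operatorname{dist}(y,F_\tau)-\operatorname{dist}(y,F_{-\tau})$ for each pair $\pm\tau$ that occurs. It is continuous, odd and nowhere zero, and it has at most $2^{K-1}$ coordinates. The Borsuk–Ulam theorem gives $p+1\le2^{K-1}$.

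### B.3 The Values $g(2)=2$ and $g(3)=4$

For $t\in(0,1)$, let $T_t$ be the rounding with $T_t(\theta)_i=1$ exactly when $\theta_i>t$. The pair $T_{1/3},T_{2/3}$ is stable on $[0,1]$. Together with Section B.2, this gives $g(2)=2$.

For $g(3)=4$, we need a stable family of three roundings on $[0,1]^3$. By compactness, it suffices that every point have a neighborhood in which any two points agree under some rounding.

Start with $\rho_k=T_{k/4}$ for $k=1,2,3$. One of these is locally constant at $\theta$, unless $\theta$ is one of the six permutations of $(1/4,1/2,3/4)$.

Around each exceptional point, take a small closed ball in the interior of the cube. Let $u_k$ be the deviation from $k/4$ of the coordinate that is close to $k/4$. Near the ball, $\rho_k$ takes two values, which we encode by the sign of $u_k$, counting zero as negative.

Modify the roundings inside the ball as follows. Whenever an odd number of the three signs are negative, flip one sign for which $|u_k|$ is smallest. Points outside the balls keep a locally constant rounding. Three cases remain.

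- At an interior point of a ball, all nearby patterns have an even number of negative signs. No two of them differ in all three places.
- At a boundary point where the $|u_k|$ are not all equal, a coordinate with largest $|u_k|$ has constant sign nearby and is never flipped there.
- At a boundary point where the $|u_k|$ are all equal, they are nonzero. Nearby patterns differ from one fixed pattern in at most one place, so any two differ in at most two places.

The modified family is stable. Section B.2 now gives $g(3)=4$.

### B.4 The Bound $g(K)\ge K^2/100$

This is the analogue for roundings of the square-root reduction of Petruschka et al. (2026). We give a direct proof that

$$g(5\cdot2^m-4)\ge4^m\qquad(m\ge0). \tag{5}$$

The case $m=0$ is trivial. Otherwise, put $n=4^m$ and work on $[0,1]^{n-1}$. Call the numbers $c\in\{\frac1{n+1},\dots,\frac n{n+1}\}$ *colors*. The *margin* of $c$ at $\theta$ is $f_c(\theta)=\min_i|\theta_i-c|$, which is $1$-Lipschitz in $\theta$.

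Set $\delta=1/(6n+6)$. Each coordinate is at distance less than $3\delta$ from at most one color. Thus every $\theta$ has a color of margin at least $3\delta$. Choose one, and call it the *home* $h(\theta)$. If $\|\theta-\theta'\|\le\delta$, then

$$f_c(\theta')\ge f_{h(\theta)}(\theta')\quad\Longrightarrow\quad f_c(\theta')\ge2\delta\quad\Longrightarrow\quad T_c(\theta)=T_c(\theta'). \tag{6}$$

Each point will fill a list of slots with colors. We then define $\rho_k(\theta)=T_c(\theta)$, where $c$ is its color in slot $k$. The first slot holds the home color. By (6), this handles close pairs with the same home.

Place the colors at the leaves of a complete binary tree. For each $i=0,\dots,2m-1$, reserve $a=2^{\lfloor i/2\rfloor}$ row slots and $b=2^{\lceil i/2\rceil}$ column slots. For every pair of sibling subtrees with $2^i$ leaves each, arrange the colors of the left subtree in an $a\times b$ array. Each point belongs, through its home, to exactly one such pair. It fills the reserved slots as follows.

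- **Home in the left subtree.** Each color in the home's row goes into the slot of that color's column. Each color in the home's column goes into the slot of that color's row.
- **Home in the right subtree.** The point goes through the array in decreasing order of its own margins. It selects each color that shares no row or column with an earlier selection. Each selected color goes into both its row slot and its column slot. Other slots are filled arbitrarily.

Take two points within distance $\delta$ that have different homes. For some $i$, their homes lie in sibling subtrees, say $h(\theta)$ on the left and $h(\theta')$ on the right. By the greedy rule, $\theta'$ selects a color $c$ in the row or column of $h(\theta)$ with $f_c(\theta')\ge f_{h(\theta)}(\theta')$. Both points hold $c$ in a common slot. By (6), they agree under the corresponding rounding.

The family is therefore stable. Its number of slots is

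$$1+\sum_{t=0}^{m-1}(2\cdot2^t+3\cdot2^t)=5\cdot2^m-4,$$

which proves (5). Given $K$, take the largest $m$ with $5\cdot2^m-4\le K$. Then $2^m>K/10$, so $g(K)\ge K^2/100$. This completes the proof of Proposition 4.3. ∎
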